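# The price of universality in RandONets: exact saturation rates of random branch networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Projection-based Operator Networks (RandONets) learn an operator by fitting only the output weights of a shallow random network. Their random Fourier branch is a universal approximator. On linear benchmarks, however, it is far less accurate than a much narrower Johnson–Lindenstrauss (JL) branch. Here we ask whether there is *any* nonzero operator on which a branch with a universal activation converges exponentially in its width $M$. For Gaussian inner weights and smooth Gaussian input fields, we prove that there is none, and we determine the best possible rates. When the mode amplitudes of the input decay like $e^{-\beta j}$, the error on every nonzero operator is almost surely at least

- $\exp(-(3\beta/(2\pi^2)+o(1))\log^2M)$ for the cosine, tanh and logistic activations;
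- $\exp(-\exp((1+o(1))\sqrt{8\beta\log M}))$ for every continuous non-polynomial activation of polynomial growth;
- $\exp(-(\beta(k!)^{2/k}+o(1))M^{1/k})$ for polynomial activations of degree $k$.

These bounds allow any trunk and any output weights. All three are attained on polynomial right-hand sides of PDEs, the second by powers of the ReLU. The constant in the first comes from the Hardy–Ramanujan formula for partitions.

## 1 Introduction

The approximation of operators by neural networks goes back to Chen and Chen [2]. They combined a branch network, which reads the input function, with a trunk network, which reads the output location. This architecture is universal for Tauber–Wiener activations, that is, for non-polynomial ones [2, 4], and it became the basis of DeepONets [3]. Fabiani, Kevrekidis, Siettos and Yannacopoulos [1] proposed to freeze both networks at random, so that training becomes a least-squares problem. The branch of their RandONet is either a linear JL projection or a layer of random Fourier features [5].

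The experiments of [1] contain a notable contrast. For the antiderivative of smooth functions, 100 JL neurons give a median error of $8\cdot10^{-11}$, while 2000 Fourier neurons give $2\cdot10^{-7}$. A linear PDE shows a similar gap. For the Burgers and Allen–Cahn right-hand sides, only the Fourier branch is accurate. Thus the universal branch seems to pay for its generality even on the easiest targets. For functions of one variable, random neurons converge exponentially on analytic targets [6, 7]. Is there any operator for which the same happens?

Earlier results do not decide this. The upper bounds for random feature operator models in [8, 9, 10] are algebraic. Lower bounds typically concern the worst case in a class [11], specially chosen hard targets [12, 13], or the high-degree part of a target in growing dimension [14]. Closest to our question are the saturation theorems of Mao and Xu [15] and of Liu, Mao and Xu [16]. They give algebraic lower bounds for individual smooth targets, for powers of the ReLU with separated parameters in a fixed dimension.

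Here we prove saturation theorems with functions as inputs. They cover every square-integrable target and every continuous activation of polynomial growth, and their constants are sharp. To our knowledge, no such bounds were known for analytic activations or for infinite-dimensional inputs. Two consequences stand out for Gaussian inputs.

- A nonconstant activation achieves a rate $\exp(-M^c)$, $c>0$, on some nonzero operator if and only if it is *not* a Tauber–Wiener function.
- Among Tauber–Wiener functions, powers of the ReLU reach the best possible rate on polynomial operators. They are asymptotically much faster than the cosine or tanh, although both the operator and its inputs are smooth.

Several ingredients have a history. Random feature errors are related to kernel eigenvalues [17], which for Gaussian data behave like products of covariance eigenvalues [18]. Counting such products is a partition problem [19], familiar in polynomial approximation with infinitely many variables [20]. Eigenvalues alone, however, give no lower bound for a fixed target. For that we annihilate ridge functions by differential operators, a classical device [21], and use the observation, also exploited in [15], that the output weights cannot all be small. The upper bounds recover monomials from neurons with small weights, as in [4, 22], and use the small-ball argument of [23]. Fast convergence of the JL branch is to be expected from randomized low-rank approximation [24]; we include its exact rate for comparison.

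Section 2 sets up the problem. Sections 3.1 and 3.2 collect the tools, and Section 3.3 proves the main results, Theorems 3.4–3.6. Section 4 applies them to the operators studied in [1], and Section 5 concludes.

## 2 Description of the problem

Let $(\phi_j)_{j\ge1}$ be an orthonormal system on the input domain. The input is the random function

$$u=\sum_j u_j\phi_j,\qquad u_j=s_j\xi_j,\qquad \log(1/s_j)=(\beta+o(1))j^\gamma, \tag{1}$$

where $s_j,\beta,\gamma>0$. The $\xi_j$ are i.i.d. and either standard Gaussian (*Gaussian inputs*) or uniform on $[-1,1]$ (*uniform inputs*). We write $\mu$ for the law of $u$. Uniform inputs fill a compact set $\mathsf U$, as in [1, 2]. On the circle, $\gamma=1$ describes analytic inputs and $\gamma=2$ describes the periodic squared-exponential covariance.

The branch neurons are

$$B_i(u)=\psi\Big(b_i+\sum_j w_{ij}u_j\Big),\qquad i=1,2,\dots. \tag{2}$$

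The $w_{ij}$ are standard Gaussian, the $b_i$ are uniform on a compact interval $I$ of positive length, and all are independent. Throughout, $\psi$ is continuous and $|\psi(t)|\le C(1+|t|)^q$ for an integer $q\ge0$.

The Fourier branch has $\psi=\cos$ and $I=[0,2\pi]$. The JL branch has $\psi(t)=t$ and no bias. Model (2) is the limit of the branch in [1] when the number $m$ of equispaced sensors grows and the weights are scaled by $m^{-1/2}$. A fixed bandwidth can be absorbed in the $s_j$.

Let $\mathsf V$ be a separable Hilbert space of output functions, and let $\mathcal F\in L^2(\mu;\mathsf V)$ be a deterministic operator. A RandONet has the form $\sum_{r\le N}\sum_{i\le M}W_{ri}B_i(u)T_r$, with trunk functions $T_r\in\mathsf V$. We study

$$E_M(\mathcal F)=\inf_{v_1,\dots,v_M\in\mathsf V}\Big\|\mathcal F-\sum_{i=1}^M B_iv_i\Big\|_{L^2(\mu;\mathsf V)}. \tag{3}$$

Every RandONet has error at least $E_M(\mathcal F)$, whatever its trunk and training data. Conversely, if $\Pi$ projects onto the span of the trunk, the best $W$ has squared error at most $E_M(\mathcal F)^2+\|\mathcal F-\Pi\mathcal F\|^2$.

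For a finitely supported multi-index $\alpha$, put $|\alpha|=\sum_j\alpha_j$ and $\langle\alpha\rangle=\beta\sum_j\alpha_jj^\gamma$.

**Definition 2.1.** A *polynomial operator of degree at most $k$*, where $k\ge1$, is an operator $\mathcal F(u)=\sum_{|\alpha|\le k}F_\alpha u^\alpha$ with $\|F_\alpha\|_{\mathsf V}\le C_\varepsilon e^{\varepsilon\langle\alpha\rangle}$ for every $\varepsilon>0$.

Write $\ell=\log M$. The results involve three scales:

$$H_M=\beta\kappa\,\ell^{1+\gamma},\qquad S_M=\beta^{\frac1{1+\gamma}}\big((1+1/\gamma)\ell\big)^{\frac\gamma{1+\gamma}},\qquad P_M=\beta(c_kM)^{\gamma/k},$$

where

$$A=\Gamma(1+1/\gamma)\,\zeta(1+1/\gamma),\qquad \kappa=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}A^\gamma},\qquad c_k=\frac{k!\,\Gamma(1+k/\gamma)}{\Gamma(1+1/\gamma)^k}.$$

Constants $C,c>0$ may change from line to line, but never depend on $M$ or $i$. *Eventually* means almost surely for all large $M$. The null set may depend on $\mathcal F$.

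## 3 Methods

We first recall some classical facts, then count multi-indices and estimate the random weights. After that we turn to the lower and upper bounds.

### 3.1 Preliminaries on activations and polynomials

Under our assumptions, $\psi$ is a Tauber–Wiener function exactly when it is not a polynomial [2, 4].

**Definition 3.1.** The activation $\psi$ is *regular* if it is real analytic on $\mathbb R$ and, for all large $d$,
$$\max\big(|\psi^{(d)}(0)|,|\psi^{(d+1)}(0)|\big)\ge d^{-Cd}.$$

The functions $\cos t$, $\tanh t$ and $e^{-t^2}$ are regular, since every second derivative at $0$ is a nonzero integer. The logistic function $(1+\tanh(t/2))/2$ is therefore regular too.

**Theorem 3.1 (Carbery and Wright [25, Theorem 8]).** There is an absolute constant $C$ with the following property. If $X$ has a log-concave density and $p\ne0$ is a polynomial of degree at most $R$, then
$$\mathbb P\big(|p(X)|\le t\|p(X)\|_{L^2}\big)\le CRt^{1/R}.$$

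**Theorem 3.2 ($\varepsilon$-nets [26], with the dimension bound of [27]).** Let $\mathcal P$ be a $D$-dimensional space of polynomials. With probability at least $1-\eta$, an i.i.d. sample of size at least $C(D+\log(1/\eta))$ meets every set $\{p\ge0\}$, $p\in\mathcal P$, that has probability at least $1/4$. The constant $C$ is absolute.

**Theorem 3.3 (Cartan's estimate [28, Chapter I, Theorem 11]).** Let $g$ be holomorphic on $|z|\le2er$, with $g(0)=1$, and let $0<\eta<1$. For $|z|\le r$, outside discs whose radii sum to at most $4\eta r$,
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|=2er}|g|.$$

We also need an elementary estimate in which the exponent depends only on the degree in each variable. Let $|p|_\infty$ denote the largest modulus of a coefficient of $p$.

**Proposition 1.** Let $p$ have degree at most $K$ in each of $n$ variables, with $|p|_\infty=1$. For standard Gaussian $w$ and an absolute constant $C_0$,
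$$\mathbb P(|p(w)|\le t)\le C_0^n\,t^{1/(2K)}.$$

*Proof.* For $z\in\mathbb C$,
$$\frac{1+|z|}{|w_1-z|}\le1+\frac{1+|w_1|}{|w_1-\operatorname{Re}z|}.$$
Hence the square root of the left side has expectation at most some $C_0\ge1$, uniformly in $z$. We show that every nonzero $p$ with the stated degrees satisfies
$$\mathbb E|p(w)|^{-1/(2K)}\le C_0^n|p|_\infty^{-1/(2K)}.$$

For $n=1$, write $p=a\prod_l(w_1-z_l)$, with at most $K$ factors. Then $|p|_\infty\le|a|\prod_l(1+|z_l|)$, and Hölder's inequality gives the claim.

For $n>1$, write $p=\sum_rp_rw_n^r$ and choose $r$ with $|p_r|_\infty=|p|_\infty$. The expectation over $w_n$ is at most $C_0|p_r(w_1,\dots,w_{n-1})|^{-1/(2K)}$, so induction applies. Markov's inequality finishes the proof. ∎

### 3.2 Preliminaries on partitions and random weights

Part (a) below is the classical Hardy–Ramanujan bound. Part (b) shows that bounded multiplicities already give nearly the full count. Its proof uses independent multiplicities, as in [29].

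**Proposition 2.** Fix $\varepsilon\in(0,1)$.

(a) At most $M^\theta$ multi-indices satisfy $\langle\alpha\rangle\le(1-\varepsilon)H_M$, where $\theta=(1-\varepsilon)^{1/(1+\gamma)}<1$.

(b) There is an integer $K$ such that, for large $M$, one can find $n\in[c\ell,C\ell]$, an integer $d_0$, and a set $\Lambda$ of $2M$ multi-indices supported in $\{1,\dots,n\}$ with
$$|\alpha|=d_0,\qquad \alpha_j\le K,\qquad \langle\alpha\rangle\le(1+\varepsilon)H_M.$$
Moreover, $d_0\le C\ell$ and $d_0\to\infty$.

(c) For fixed $k\ge1$, the number of $\alpha$ with $|\alpha|=k$ and $\langle\alpha\rangle\le L$ is asymptotic to $c_k^{-1}(L/\beta)^{k/\gamma}$ as $L\to\infty$.

*Proof.* We use the integrals
$$\int_0^\infty-\log(1-e^{-y^\gamma})\,dy=A,\qquad \int_0^\infty\frac{y^\gamma\,dy}{e^{y^\gamma}-1}=\frac A\gamma.$$
For $\lambda>0$, set $t=\lambda/(A+A/\gamma)$ and $U(\alpha)=\sum_j\alpha_j(j/t)^\gamma$. The condition $\langle\alpha\rangle\le\beta\kappa\lambda^{1+\gamma}$ is then equivalent to $U(\alpha)\le At/\gamma$.

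(a) The number of such $\alpha$ is at most
$$e^{At/\gamma}\prod_j\big(1-e^{-(j/t)^\gamma}\big)^{-1}\le e^{At/\gamma+At}=e^\lambda.$$
Take $\lambda=\theta\ell$.

(b) Take $\lambda=\theta'\ell$ with $1<\theta'<(1+\varepsilon)^{1/(1+\gamma)}$, and put $n=\lfloor Kt\rfloor$. Give $\alpha\in\{0,\dots,K\}^n$ the probability $e^{-U(\alpha)}/Z$. The coordinates are independent, so $\operatorname{Var}U=O(t)$.

Riemann sums give $t^{-1}\log Z\to A_K$ and $t^{-1}\mathbb EU\to A_K'$. By monotone convergence, $A_K\uparrow A$ and $A_K'\uparrow A/\gamma$ as $K\to\infty$. By Chebyshev's inequality, at least half of the mass lies on indices with $U=(A_K'+o(1))t$. There are therefore at least $\exp((A_K+A_K'-o(1))t)$ of them, which exceeds $M^{1+c}$ for a large fixed $K$.

All these indices satisfy $\langle\alpha\rangle\le(1+\varepsilon)H_M$. One of the $Kn+1$ possible degrees occurs at least $2M$ times; call it $d_0$. Since $n^{d_0}\ge2M$, we have $d_0\to\infty$.

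(c) The region $\{y\in\mathbb R_+^k:\sum_l y_l^\gamma\le L/\beta\}$ has volume $k!\,c_k^{-1}(L/\beta)^{k/\gamma}$. Count its lattice points up to permutation. Those with a repeated entry are of lower order. ∎

Put $\varrho_i=\max_js_j|w_{ij}|$ and $\Phi(y)=\sum_j(y+\log s_j)_+$. By (1), $\Phi(y)\sim\frac{\gamma}{1+\gamma}\beta^{-1/\gamma}y^{1+1/\gamma}$. Thus, for fixed $a>0$,

$$\Phi(aS_M)=(a^{1+1/\gamma}+o(1))\,\ell. \tag{4}$$

**Proposition 3.** Fix $\varepsilon>0$. Eventually, for all $i\le M$ and all $j$,
$$|w_{ij}|\le j\ell,\qquad \varrho_i\ge e^{-(1+\varepsilon)S_M},\qquad \|B_i\|_{L^2(\mu)}\le M.$$

*Proof.* The probabilities $\mathbb P(\sup_j|w_{ij}|/j>\log i)$ are summable in $i$. Also,
$$\mathbb P(\varrho_i\le e^{-y})\le\prod_j\min(1,e^{-y}/s_j)=e^{-\Phi(y)},$$
which is summable for $y=(1+\varepsilon)S_i$ by (4). Borel–Cantelli gives the first two bounds, since the finitely many exceptional neurons also satisfy them once $M$ is large. Finally, $\|B_i\|\le C(1+\sum_js_j|w_{ij}|)^q\le C\ell^q$. ∎

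### 3.3 Saturation of RandONets

Let $\mathsf B_M=\operatorname{span}(B_1,\dots,B_M)$.

#### 3.3.1 Lower bounds for every operator

Let $\mathcal F\ne0$, and choose $v\in\mathsf V$ so that $f=(\mathcal F,v)_{\mathsf V}$ has norm $1$ in $L^2(\mu)$. Then $E_M(\mathcal F)\ge\operatorname{dist}(f,\mathsf B_M)/\|v\|$. The idea is to recover each output weight from the residual. A very small residual then forces all weights to be small, which is incompatible with $\|f\|=1$.

**Proposition 4.** Let $0<\eta\le1$ and $\|B_i\|\le M$ for $i\le M$. Suppose that, for each $i\le M$, a bounded functional $\mathcal D_i$ annihilates $f$ and the other $M-1$ neurons, and satisfies $|\mathcal D_iB_i|\ge\eta\|\mathcal D_i\|>0$. Then
$$\operatorname{dist}(f,\mathsf B_M)\ge\frac{\eta}{2M^2}.$$

*Proof.* Applying $\mathcal D_i$ to $g=f-\sum_la_lB_l$ gives $|a_i|\le\|g\|/\eta$. Hence $1=\|f\|\le(1+M^2/\eta)\|g\|$. ∎

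Our functionals are derivatives averaged against a probe distribution. Fix $\varepsilon\in(0,1)$, take $K,n,d_0,\Lambda$ from Proposition 2(b), and put $\delta=\ell^{-3}$.

A *probe* is a random sequence $X$ whose first $n$ coordinates are independent, each with density $\chi_\delta(x)=\chi(x/\delta)/\delta$. They are also independent of the tail $(X_j)_{j>n}$. We use two probes.

- The *Gaussian probe* is used for Gaussian inputs. Here $\chi$ is the standard Gaussian density, and the tail has the law of $(\xi_j)_{j>n}$.
- The *compact probe* is used for regular $\psi$. Here $\chi$ is proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$ and vanishes elsewhere, so that $\|\chi^{(r)}\|_\infty\le C^{r+1}(r!)^2$. The tail has the law of $(\xi_j)_{j>n}$ conditioned on $|\xi_j|\le j$ for all $j>n$.

For large $M$, the tail has a density $\omega\le2$ with respect to the law of $(\xi_j)_{j>n}$. We regard $g\in L^2(\mu)$ as a function of $\xi$. For a polynomial $p=\sum_\alpha p_\alpha w^\alpha$ in $n$ variables, define

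$$\mathcal D_pg=\sum_\alpha p_\alpha s^{-\alpha}\,\mathbb E\Big[\omega\int_{\mathbb R^n}g(x,\xi_{n+1},\dots)\,(-\partial)^\alpha\prod_{j\le n}\chi_\delta(x_j)\,dx\Big].$$

Also put $Y_i=\sum_js_jw_{ij}X_j$ and $G_i(y)=\mathbb E_X\psi(y+Y_i)$.

**Proposition 5.** If $p$ is homogeneous of degree $d$, then

$$\mathcal D_pB_i=p(w_i)\,G_i^{(d)}(b_i),\qquad \|\mathcal D_p\|\le(C/\delta)^{n+d}(d!)^2\sum_\alpha|p_\alpha|s^{-\alpha}. \tag{5}$$

*Proof.* For a shift $t\in\mathbb R^n$ of the first $n$ coordinates,
$$\mathbb E_XB_i(X+t)=G_i\Big(b_i+\sum_{j\le n}s_jw_{ij}t_j\Big).$$
Differentiating at $t=0$ gives the identity.

Let $\varpi$ be the density of $\xi_1$. By Cauchy–Schwarz, the norm bound follows from
$$\Big(\int(\chi_\delta^{(r)})^2/\varpi\Big)^{1/2}\le(C/\delta)^{r+1}(r!)^2.$$
For the compact probe this holds because $\varpi\ge c$ on $[-\delta,\delta]$. For the Gaussian probe, $\chi_\delta/\varpi\le1/\delta$ and $\chi_\delta^{(r)}(x)=(-\delta)^{-r}\mathrm{He}_r(x/\delta)\chi_\delta(x)$, where $\mathrm{He}_r$ is the monic Hermite polynomial. The integral is then at most $\delta^{-2r-1}r!$. ∎

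**Proposition 6.** Fix either probe. Eventually, for every $i\le M$ and every integer $d\in[d_0,\ell^2]$, some functional $\mathcal D$ annihilates $f$ and the other $M-1$ neurons and satisfies

$$|\mathcal DB_i|\ge M^{-C}e^{-2dS_M}|G_i^{(d)}(b_i)|,\qquad \|\mathcal D\|\le\exp\big((1+3\varepsilon)H_M+C(n+d)\log\ell\big). \tag{6}$$

*Proof.* On a polynomial $p=\sum_{\alpha\in\Lambda}p_\alpha w^\alpha$, impose
$$p(w_l)=0\quad(l\le M,\ l\ne i),\qquad \mathcal D_{p\,w_j^r}f=0\quad(j\le n,\ 0\le r\le\ell^2).$$
In the first family $w_l$ is the weight vector of neuron $l$, and in the second $w_j$ is the $j$-th variable. These are fewer than $2M$ homogeneous linear conditions, and none involves the weights of neuron $i$. Gaussian elimination therefore gives a solution $p_i$ with $|p_i|_\infty=1$ that is independent of those weights.

By Proposition 1, with probability at least $1-M^{-3}$,
$$|p_i(w_i)|\ge(C_0^nM^3)^{-2K}\ge M^{-C}.$$
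By Borel–Cantelli, this eventually holds for all $i\le M$.

Proposition 3 gives $\varrho_i\ge e^{-2S_M}$. For $j>n$, it also gives $s_j|w_{ij}|\le e^{-c\ell^\gamma}<e^{-2S_M}$. So $\varrho_i$ is attained at some $j\le n$. Take $\mathcal D=\mathcal D_{\tilde p}$, where
$$\tilde p=p_i\cdot(s_jw_j)^{d-d_0}.$$
The imposed conditions and (5) give the annihilation properties and the first bound in (6).

For the second bound, (1) gives $s^{-\alpha}\le C^{|\alpha|}e^{(1+\varepsilon)\langle\alpha\rangle}$. Hence
$$\sum_\alpha|\tilde p_\alpha|s^{-\alpha}\le\sum_{\alpha\in\Lambda}s^{-\alpha}\le2M\,C^{d_0}e^{(1+\varepsilon)^2H_M},$$
and (5) applies. ∎

It remains to bound $G_i^{(d)}(b_i)$ from below. This is the step that distinguishes between activations.

**Proposition 7.** Let $\psi$ be non-polynomial, and use the Gaussian probe. Eventually, for all $i\le M$,
$$|G_i^{(d_0)}(b_i)|\ge\exp(-\ell^C\varrho_i^{-2}).$$

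*Proof.* Here $G_i=\psi_{\rho_i}$, where $\psi_\rho$ is the convolution of $\psi$ with $N(0,\rho^2)$ and $\rho_i^2=\operatorname{Var}Y_i$. We have $\rho_i\ge\delta\varrho_i$, and $\max_{i\le M}\rho_i\to0$ by Proposition 3.

Since $\psi$ is continuous and not a polynomial, some finite difference $\Delta_h^{q+1}\psi(y_0)$ is nonzero. Hence there is $\rho_0\in(0,1]$ such that

$$|\Delta_h^{q+1}\psi_\rho(y_0)|\ge c\qquad(0<\rho\le\rho_0). \tag{7}$$

Put $d=d_0$ and $r=d^{2q+3}$. We claim that, for large $d$ and all $\rho\le\rho_0$, some $y_*\in[-r,r]$ satisfies $|\psi_\rho^{(d)}(y_*)|\ge r^{-d}$.

Suppose not. Then the Taylor polynomial $Q$ of $\psi_\rho$ at $0$, of degree $d-1$, is within $1/d!$ of $\psi_\rho$ on $[-r,r]$. So $|Q|\le Cr^q$ there. The Markov inequality for polynomials, applied $q+1$ times, gives
$$|Q^{(q+1)}|\le C(d^2/r)^{q+1}r^q=C/d\quad\text{on }[-r,r].$$
The difference in (7) is then at most $C/d+2^{q+1}/d!$, a contradiction.

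The function $\psi_\rho$ is entire, with
$$|\psi_\rho(z)|\le C(1+|z|)^qe^{|\operatorname{Im}z|^2/(2\rho^2)}.$$
Let $g(z)=\psi_\rho^{(d)}(y_*+z)/\psi_\rho^{(d)}(y_*)$. Since $d,r\le\ell^C$, Cauchy's estimate gives $\log|g|\le\ell^C\rho^{-2}$ on $|z|\le4er$.

Apply Theorem 3.3 with radius $2r$ and $\eta=M^{-4}$. For large $M$ we have $I\subset[-r,r]$. We obtain $|\psi_\rho^{(d)}(b)|\ge\exp(-\ell^C\rho^{-2})$ for all $b\in I$ outside a set of length at most $16rM^{-4}$. The bias $b_i$ is independent of $\rho_i$, so a union bound and Borel–Cantelli finish the proof. ∎

**Proposition 8.** Let $\psi$ be regular, and use the compact probe. Eventually, for each $i\le M$, there is an integer $d\in[d_0,C\ell\log\ell]$ with
$$|G_i^{(d)}(b_i)|\ge\exp(-C\ell\log\ell).$$

*Proof.* Choose $\tau\in(0,1)$ so that $\psi$ is bounded and holomorphic in the $4\tau$-neighbourhood $\Omega$ of an interval containing $I\cup\{0\}$. For $b\in I$, put $a_r=|\psi^{(r)}(b)|\tau^r/r!$. Then $a_r\le C4^{-r}$. Let $d$ maximize $a_r$ over $r\ge d_0$.

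Let $g$ be $\psi$ minus its Taylor polynomial at $b$ of degree $d_0-1$. Then $|g|\le a_d$ on $|z-b|\le\tau/2$, and $|g|\le C^{d_0}$ on $\Omega$. Apply the three-circles theorem with radii $\tau/2,\tau,2\tau$ along a chain of boundedly many real centres from $b$ to $0$. This gives
$$|g|\le C^{d_0}a_d^{\,c}\quad\text{on }|z|\le\tau/2,$$
with $c>0$ independent of $b$.

The derivatives of $g$ and $\psi$ of orders $d_0$ and $d_0+1$ coincide. Cauchy's estimate and Definition 3.1 therefore give $a_d\ge d_0^{-Cd_0}$. Together with $a_d\le C4^{-d}$, this yields
$$d\le C\ell\log\ell,\qquad |\psi^{(d)}(b)|\ge a_d\ge e^{-C\ell\log\ell}.$$

For $|y|\le\tau/(4(d+1))$, the maximality of $a_d$ gives
$$\frac{|\psi^{(d)}(b+y)-\psi^{(d)}(b)|}{|\psi^{(d)}(b)|}\le\sum_{l\ge1}\binom{d+l}{l}\Big(\frac{|y|}{\tau}\Big)^l=\Big(1-\frac{|y|}\tau\Big)^{-d-1}-1\le\frac13.$$
By Proposition 3,
$$|Y_i|\le\delta\ell\sum_{j\le n}js_j+\ell\sum_{j>n}j^2s_j\le C\ell^{-2},$$
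which lies in this range for large $M$. Taking $b=b_i$, we get $|G_i^{(d)}(b_i)|\ge\frac23|\psi^{(d)}(b_i)|$. ∎

#### 3.3.2 Upper bounds for polynomial operators

In this subsection $\|\cdot\|$ is the $L^2(\mu)$ norm or, for uniform inputs, the supremum norm on $\mathsf U$. The error $E_M$ is measured in the same norm. In either case,

$$\|\xi^\alpha\|\le(2R)^{R/2}\qquad(|\alpha|\le R). \tag{8}$$

We work with a subsample of the neurons. This is a device of the proof and does not change the network. Choose $[b_0-\sigma,b_0+\sigma]\subset I$ and numbers $t_j\in(0,1]$, all but finitely many equal to $1$. Using independent coins, keep neuron $i$ with probability
$$\mathbf 1_{\{|b_i-b_0|\le\sigma\}}\prod_j\exp\big(-(t_j^{-2}-1)w_{ij}^2/2\big).$$
The overall probability of being kept is $\vartheta=(2\sigma/|I|)\prod_jt_j$.

Given the set of kept indices, the kept neurons are i.i.d. of the form
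$$\psi(b_0+z_x),\qquad z_x=\sigma x_0+\sum_jt_jx_ju_j.$$
Here $x_0$ is uniform on $[-1,1]$, the $x_j$ are standard Gaussian, and all are independent. Call $x$ *tame* if $|x_0|\le1$ and $|x_j|\le j\ell$ for all $j\ge1$.

**Proposition 9.** Fix $k\ge1$. Let $L$, the integer $R\ge k$, $\sigma$ and $(t_j)$ depend on $M$, with

$$R\log(R\ell)+\ell+|\log\sigma|+\max_j\log(1/t_j)=o(L). \tag{9}$$

Suppose that $Q(z)=\sum_{r\le R}a_rz^r$ satisfies $|a_r|\le C^{r+1}$, $|a_k|\ge c$, and
$$\|\psi(b_0+z_x)-Q(z_x)\|\le e^{-L}\quad\text{for every tame }x.$$
Let $\Theta$ be the set of multi-indices $\nu=(\nu_0,\alpha)$ with $|\nu|\le R$ and $\langle\alpha\rangle\le L$, and let $D=|\Theta|$. Assume either

(i) $\vartheta M/(D+\ell)\to\infty$, or

(ii) $\vartheta=1$, $R=k$ and $D\le M$.

Then every polynomial operator of degree at most $k$ satisfies $E_M(\mathcal F)\le e^{-(1-o(1))L}$ almost surely.

*Proof.* Fix a small $\varepsilon>0$. By (1), $s^\alpha\le C^{|\alpha|}e^{-(1-\varepsilon)\langle\alpha\rangle}$. In both cases, $D\le M=e^{o(L)}$ for large $M$.

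*(a) Truncation.* Expand
$$Q(z_x)=\sum_{|\nu|\le R}x^\nu h_\nu,\qquad h_\nu=a_{|\nu|}\frac{|\nu|!}{\nu!}\sigma^{\nu_0}t^\alpha u^\alpha.$$
If $\langle\alpha\rangle>L$, then $s^\alpha\le e^{-(1-2\varepsilon)L}\prod_j(Ce^{-\varepsilon\beta j^\gamma})^{\alpha_j}$. For tame $x$, the multinomial theorem and (8) bound the total norm of the terms outside $\Theta$ by $e^{-(1-2\varepsilon)L}(CR\ell)^R$. So, for large $M$,

$$\Big\|\psi(b_0+z_x)-\sum_{\nu\in\Theta}x^\nu h_\nu\Big\|\le e^{-(1-3\varepsilon)L}. \tag{10}$$

*(b) Sampling.* Let $\mathcal P=\operatorname{span}\{x^\nu:\nu\in\Theta\}$, and let $\|\cdot\|_2$ be the $L^2$ norm for the law of $x$. We claim that, with probability $1-O(M^{-2})$, all kept $x$ are tame and

$$\|p\|_2\le e^{o(L)}\max_{x\text{ kept}}|p(x)|\qquad\text{for all }p\in\mathcal P. \tag{11}$$

Tameness follows from the Gaussian tail bound.

In case (i), at least $\vartheta M/2$ neurons are kept, except with probability $e^{-\vartheta M/8}$. By Theorem 3.1, $|p|\ge(CR)^{-R}\|p\|_2$ with probability at least $1/2$. So one of the two polynomials $\pm p-(CR)^{-R}\|p\|_2\in\mathcal P$ is nonnegative with probability at least $1/4$. Theorem 3.2 and (9) give (11).

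In case (ii), use the first $D$ points $x^{(1)},\dots,x^{(D)}$. For each $i\le D$, choose $p_i\in\mathcal P$ of norm $1$ that vanishes at the other $D-1$ points and depends only on them. By Theorem 3.1, $|p_i(x^{(i)})|\ge M^{-C}$ except with probability $M^{-3}$. The interpolation formula $p=\sum_ip(x^{(i)})\,p_i/p_i(x^{(i)})$ gives (11).

*(c) Recovery of monomials.* The set $\Theta$ is downward closed. Hence $\mathcal P$ has an orthonormal basis of products of a Legendre polynomial in $x_0$ and Hermite polynomials in the $x_j$.

The normalized Hermite polynomials satisfy $|\mathrm h_r(0)|\le1$ and $\mathrm h_r'=\sqrt r\,\mathrm h_{r-1}$. With the Markov inequality for the Legendre factor, every $k$-th derivative of a basis element at $0$ is at most $\sqrt{2R+1}\,R^{2k}$ in modulus. By Cauchy–Schwarz, the coefficients of degree $k$ of any $p\in\mathcal P$ are at most $e^{o(L)}\|p\|_2$.

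Let $\lambda$ be a functional of norm $1$ that vanishes on $\mathsf B_M$, and take $p(x)=\sum_{\nu\in\Theta}\lambda(h_\nu)x^\nu$. By (10) and (11),
$$|\lambda(h_\nu)|\le e^{-(1-3\varepsilon)L+o(L)}\qquad(\nu\in\Theta,\ |\nu|=k).$$
Choose $\nu=(k-|\alpha|,\alpha)$. Then (9), the bound $|a_k|\ge c$ and the Hahn–Banach theorem give
$$\operatorname{dist}(u^\alpha,\mathsf B_M)\le e^{-(1-4\varepsilon)L}\qquad(|\alpha|\le k,\ \langle\alpha\rangle\le L).$$

*(d) Summation.* Approximate these monomials of $\mathcal F$ and discard the others. By Definition 2.1, for large $M$,
$$E_M(\mathcal F)\le CDe^{-(1-5\varepsilon)L}+C\sum_{|\alpha|\le k,\ \langle\alpha\rangle>L}e^{-(1-2\varepsilon)\langle\alpha\rangle}\le e^{-(1-6\varepsilon)L}.$$
Apply Borel–Cantelli and let $\varepsilon\downarrow0$ along a sequence. ∎

#### 3.3.3 The saturation theorems

We can now state the main results. The first includes the Fourier branch of [1].

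**Theorem 3.4 (Regular activations).** Let $\psi$ be regular, and let the inputs be Gaussian or uniform. For every nonzero $\mathcal F\in L^2(\mu;\mathsf V)$, almost surely,
$$E_M(\mathcal F)\ge\exp\big(-(1+o(1))H_M\big).$$
If $\mathcal F$ is a nonzero polynomial operator, of any degree, then almost surely
$$\lim_{M\to\infty}\frac{\log(1/E_M(\mathcal F))}{(\log M)^{1+\gamma}}=\beta\kappa.$$
For uniform inputs, the same limit holds for the error in the supremum norm on $\mathsf U$.

*Proof.* By Propositions 6 and 8, Proposition 4 eventually applies with
$$\log(1/\eta)\le(1+3\varepsilon)H_M+C\ell\log\ell\,(S_M+\log\ell).$$
The last term is $o(H_M)$, because $S_M=O(\ell^{\gamma/(1+\gamma)})$. Since $\varepsilon$ is arbitrary, the lower bound follows. It also holds in the larger supremum norm.

For the upper bound, let $\mathcal F$ have degree at most $k$. Choose $b_0$ in the interior of $I$ with $\psi^{(k)}(b_0)\ne0$. Put
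$$J=\lceil\ell^{1/(2+2\gamma)}\rceil,\qquad \sigma=e^{-J^\gamma},\qquad t_j=\sigma\ \ (j\le J),\qquad t_j=1\ \ (j>J).$$
Then $\vartheta=e^{-O(\sqrt\ell)}$. There is a fixed $c_*>0$ such that, for large $M$ and tame $x$,
$$\sigma+\sum_jt_js_j|x_j|\le e^{-2c_*J^\gamma}.$$

Let $L=(1-\varepsilon)H_M$ and $R=\lceil L/(c_*J^\gamma)\rceil$. These choices satisfy (9). Let $Q$ be the Taylor polynomial of $\psi(b_0+\cdot)$ of degree $R$. Then
$$|\psi(b_0+z)-Q(z)|\le(C|z|)^{R+1}\qquad(z\in\mathbb R).$$
For small $|z|$ this is Cauchy's estimate. For $|z|$ bounded below, it follows by bounding $\psi$ and $Q$ separately, since $R\ge q$. By (8),
$$\|\psi(b_0+z_x)-Q(z_x)\|\le\big(C\sqrt R\,e^{-2c_*J^\gamma}\big)^{R+1}\le e^{-L}.$$
Proposition 2(a) gives $D\le(R+1)M^\theta$ with $\theta<1$. So Proposition 9(i) applies, and we let $\varepsilon\downarrow0$. ∎

**Theorem 3.5 (All Tauber–Wiener activations).** Let the inputs be Gaussian and let $\psi$ be non-polynomial. For every nonzero $\mathcal F\in L^2(\mu;\mathsf V)$, almost surely,
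$$E_M(\mathcal F)\ge\exp\big(-e^{(2+o(1))S_M}\big)=\exp(-M^{o(1)}).$$
This bound is attained. Let $\psi(t)=\max(t,0)^k$, and suppose that $I$ meets $(0,\infty)$. Then every nonzero polynomial operator of degree at most $k$ satisfies, almost surely,
$$\log\log(1/E_M(\mathcal F))\sim2S_M.$$

*Proof.* Use Proposition 6 with $d=d_0$, together with Propositions 3 and 7. Proposition 4 eventually applies with
$$\log(1/\eta)\le\ell^Ce^{2(1+\varepsilon)S_M}+CH_M\le e^{(2+3\varepsilon)S_M}.$$
This proves the lower bound.

For the upper bound, fix $[b_0-\sigma,b_0+\sigma]\subset I\cap(0,\infty)$ and $\varepsilon<1/2$. Put
$$y=(1-\varepsilon)S_M,\qquad t_j=\min(1,e^{-y}/s_j).$$
By (4), $\vartheta=ce^{-\Phi(y)}\ge M^{-1+\varepsilon}$ for large $M$.

For tame $x$, the centred Gaussian variable $\sum_jt_jx_ju_j$ has variance
$$\rho^2\le\ell^2\sum_jj^2\min(s_j,e^{-y})^2\le\ell^Ce^{-2y}.$$
The last step follows by splitting the sum at $\beta j^\gamma=4y$.

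Take $R=k$ and $Q(z)=(b_0+z)^k$. The neuron differs from $Q(z_x)$ only when this Gaussian variable is below $-(b_0-\sigma)$. The difference therefore has norm at most $Ce^{-c/\rho^2}$, which is at most $e^{-L}$ for $L=e^{2(1-2\varepsilon)S_M}$ and large $M$.

Condition (9) holds, and Proposition 2(c) gives $D=O(L^{k/\gamma})=M^{o(1)}$. Apply Proposition 9(i) and let $\varepsilon\downarrow0$. ∎

**Theorem 3.6 (Polynomial activations).** Let the inputs be Gaussian and let $\psi$ be a polynomial of degree $k\ge1$. For every nonzero $\mathcal F\in L^2(\mu;\mathsf V)$, almost surely,
$$E_M(\mathcal F)\ge e^{-(1+o(1))P_M}.$$
For nonzero polynomial operators of degree at most $k$, $\log(1/E_M(\mathcal F))\sim P_M$ almost surely. For the JL branch and linear $\mathcal F$, the same holds with $P_M=\beta M^\gamma$.

*Proof.* By Proposition 2(c), for large $M$ there are $M+1$ indices with $|\alpha|=k$ and $\langle\alpha\rangle\le(1+\varepsilon)P_M$. For a polynomial $p$ supported on them, with $\sum_\alpha p_\alpha^2=1$, now set
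$$\mathcal D_pg=\sum_\alpha p_\alpha s^{-\alpha}\,\mathbb E[g\,\mathrm{He}_\alpha(\xi)].$$
Then $\|\mathcal D_p\|\le Ce^{(1+3\varepsilon)P_M}$. Gaussian integration by parts gives $\mathcal D_pB_l=\psi^{(k)}p(w_l)$, where $\psi^{(k)}$ is a nonzero constant.

For each $i$, choose such a $p_i$, independently of $w_i$, subject to the $M$ conditions $\mathcal D_{p_i}f=0$ and $p_i(w_l)=0$ for $l\ne i$. Its Gaussian $L^2$ norm is at least $1$, because its Hermite component of degree $k$ is $\sum_\alpha p_{i,\alpha}\mathrm{He}_\alpha$. By Theorem 3.1 and Borel–Cantelli, eventually $|p_i(w_i)|\ge M^{-C}$ for all $i\le M$. Proposition 4 gives the lower bound.

For the upper bound, keep all neurons, so that $[b_0-\sigma,b_0+\sigma]=I$ and $t_j=1$. Take $Q=\psi(b_0+\cdot)$ and $L=(1-\varepsilon)P_M$. Proposition 2(c) gives $D=((1-\varepsilon)^{k/\gamma}+o(1))M$, so Proposition 9(ii) applies.

For the JL branch, omit $x_0$ and the constant monomial in that proposition. The remaining monomials $x_j$ are orthonormal, and the proof is otherwise unchanged. ∎

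**Remark on the number of input coordinates.** The lower bounds in Theorems 3.4 and 3.5 differentiate in only $n=O(\log M)$ coordinates. Their proofs apply unchanged if the sum in (2) is cut off at $j\le m(M)$, provided that $m(M)/\log M\to\infty$. The obstruction thus appears with very few resolved modes.

## 4 Results for the benchmark operators

We now take Gaussian inputs on the circle, with the Fourier basis ordered by frequency and $\gamma=1$. Then $A=\pi^2/6$, $\kappa=3/(2\pi^2)$ and $c_k=(k!)^2$. For a nonzero polynomial operator of degree at most $k$, the theorems give the following rates.

| Branch | Tauber–Wiener | $\log(1/E_M)$ |
|---|---|---|
| JL (linear operators) | no | $(1+o(1))\,\beta M$ |
| polynomial of degree $k$ | no | $(1+o(1))\,\beta(k!)^{2/k}M^{1/k}$ |
| $\max(t,0)^k$ | yes | $\exp\big((1+o(1))\sqrt{8\beta\log M}\big)$ |
| cosine, tanh, logistic | yes | $(1+o(1))\,\frac{3\beta}{2\pi^2}\log^2M$ |

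### 4.1 Case study 1: Linear operators

The antiderivative and the diffusion–advection–reaction operator satisfy Definition 2.1 with $k=1$. Comparing the first and last rows, a Fourier branch matches a JL branch of width $M'$ when
$$\log M=(1+o(1))\,\pi\sqrt{2M'/3}.$$
On a logarithmic scale, the required width is the number of partitions of $M'$.

This agrees qualitatively with the gap reported in [1]. It is not a prediction of those particular errors, which involve a different input law, a fixed grid and finite precision.

### 4.2 Case study 2: Burgers and Allen–Cahn operators

The right-hand sides $\nu u_{xx}-uu_x$ and $\nu u_{xx}+u-u^3$ have degrees $2$ and $3$. Their coefficients $F_\alpha$ grow polynomially in the largest index of $\alpha$, so Definition 2.1 applies. For the Fourier branch, their leading-order rate equals that of a linear operator, and even that of a constant operator. A quadratic activation instead gives $\log(1/E_M)\sim2\beta\sqrt M$ for Burgers, and a cubic one gives $\log(1/E_M)\sim\beta(36M)^{1/3}$ for Allen–Cahn.

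The loss comes from freezing the branch. To see this, truncate $u$ to $J$ modes. Each right-hand side is then a linear function of the first three powers of $O(J)$ point values $\lambda(u)$. Each power is a limit of divided differences in $h$ of $\cos(\pi/4+h\lambda(u))$. So a cosine branch with freely chosen inner weights reaches error $e^{-cM}$.

### 4.3 Case study 3: Forced pendulum

The solution operator of the pendulum is Lipschitz, hence square integrable, and all three lower bounds apply to it. Our upper bounds do not cover this operator, and its error may decay more slowly.

## 5 Conclusions

For smooth Gaussian inputs and Gaussian inner weights, the condition that makes the Chen–Chen architecture universal also rules out exponential convergence of its random version on every nonzero operator. For the usual analytic activations, the limiting rate is set by a partition count. Its leading constant does not depend on the activation, the fixed bandwidth or the polynomial target. Powers of the ReLU do better because their rare neurons with very small weights are almost exactly polynomials, and Theorem 3.5 shows that no other non-polynomial activation of polynomial growth improves on their constant.

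The lower bounds hold for every training method. The upper bounds concern best approximation in exact arithmetic and do not quantify the training data or the trunk width needed to reach it. All results assume a weight law that does not change with $M$. Exact rates for non-polynomial solution operators, and the size of the lower-order terms at practical widths, are not determined here.
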